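# Knots as degrees of freedom of the discrete log-concave maximum likelihood estimator, and related confidence sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithm of the maximum likelihood estimator (MLE) of a log-concave probability mass function (pmf) is piecewise linear, and the number $K_n$ of its knots has been proposed heuristically as its degrees of freedom. We ask whether $K_n$ really bounds the error of the fit. For a random sample of size $n\ge3$ from any log-concave pmf on $\mathbb Z$, and any $t\ge1$, we show that the log-likelihood ratio of the MLE to the truth is at most $C(K_n+t)$ with probability at least $1-e^{-t}$. Here $C$ is an absolute constant, which we do not evaluate. There is no logarithmic factor and no condition on the support. The bound remains true for a pruned count $K_n^*\le K_n$, computed from the fit, and it then has a converse: up to absolute factors and the additive term $t$, the pruned count equals $n$ times the realised squared Hellinger error. This gives finite sample confidence sets whose radius follows the actual error of the MLE. The bound in terms of $K_n$ also holds for log-concave densities on the line.

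## 1 Introduction

The log-concave MLE needs no tuning parameter, because the data decide how many linear pieces its logarithm has. For a pmf on $\mathbb Z$, existence and uniqueness were proved by Weyermann (2008), and the statistical theory was developed by Balabdaoui, Jankowski, Rufibach and Pavlides (2013), abbreviated BJRP below. We use the numbering of the arXiv version of that paper.

In their Remark 3.1, BJRP count the equations that determine the fit once its knots are known, and conclude that the number of knots acts as the degrees of freedom of the estimator. They use this as a guide in constructing confidence intervals. The knots are chosen by the data, however, and the count makes no allowance for this choice. It is therefore natural to ask whether the heuristic can be taken literally. *If the fitted pmf has $K_n$ knots, is its error no larger in order than that of a correct parametric model with $K_n$ parameters?*

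For a fixed pmf with bounded support, both the knot count and the log-likelihood ratio stay bounded in probability as $n\to\infty$. The question has substance when the support is infinite, or when the grid is fine relative to the sample size.

The closest results concern regression with Gaussian errors. Meyer and Woodroofe (2000) used Stein's identity to bound the risk of a shape-restricted least squares fit by the expected dimension of the face on which it lies. Bellec (2021) showed that, in convex regression with error variance $\sigma^2$, a fit with $\widehat q$ pieces has average squared error at most
$$\sigma^2\widehat q\,\{20+40\log n+10\log(1/\alpha)\}/n$$
with probability at least $1-\alpha$.

For log-concave densities, global rates were obtained by Doss and Wellner (2016) and Kim and Samworth (2016). Kim, Guntuboyina and Samworth (2018) bound the risk in terms of the number of pieces of the *true* log-density, which is not observed. Walther, Ali, Shen and Boyd (2022) construct finite sample confidence bands without using the MLE, and the method of Wasserman, Ramdas and Balakrishnan (2020) gives confidence sets by splitting the sample. Deng, Han and Sen (2023) use the fitted knots for asymptotic inference at a point. Without shape constraints, observable bounds for the error of the empirical pmf appear in Cohen, Kontorovich and Wolfer (2020). We have found no finite sample result in the literature that bounds the error of the log-concave MLE by its own knots.

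In this work we answer the question affirmatively, up to an absolute constant, whenever the true pmf $p_0$ is log-concave. Theorem 4.4 shows that, for $t\ge1$, the MLE $\widehat p_n$ satisfies
$$\sum_{i=1}^n\log\frac{\widehat p_n(X_i)}{p_0(X_i)}\le C(K_n+t)$$
with probability at least $1-e^{-t}$. The theorem in fact says more. Any log-concave pmf, however it was chosen, certifies such a bound, with $K_n$ replaced by its number of knots plus the log-likelihood that it gives up. Applying this to simplified versions of the MLE leads to the pruned count $K_n^*$. Theorem 4.5 shows that $K_n^*$ also bounds the realised error from below, again up to an absolute factor and the term $t$.

Section 2 introduces a partition of the support of $p_0$ on which our arguments rest. In Section 3 we recall some properties of the MLE and define $K_n^*$. The main results and the confidence sets are given in Section 4, and Section 5 treats densities by grouping the data. Section 6 contains a discussion. All proofs are in the Appendix.

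## 2 Log-concave mass functions and their knots

Write $[\Delta\psi](z)=\psi(z+1)-2\psi(z)+\psi(z-1)$. A pmf $p$ is log-concave if its support is an interval of integers and $\Delta\log p\le0$ on that interval. A point $z$ of the support is a *knot* if $[\Delta\log p](z)<0$. In particular, finite endpoints of the support are knots. The number of knots, possibly infinite, is denoted by $K(p)$. We measure errors by
$$h^2(p,q)=\tfrac12\sum_z\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2,\qquad \mathrm{KL}(p\,\|\,q)=\sum_z p(z)\log\frac{p(z)}{q(z)}.$$

Throughout Sections 2–4, $X_1,\dots,X_n$ are independent with a log-concave pmf $p_0$, and $n\ge3$. We let $\mathcal S$ be the support of $p_0$ and $\psi_0=\log p_0$. We also write $\mu=np_0$, so that $\mu(J)$ is the expected number of observations in a set $J$. The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line.

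### 2.1 The resolution of a log-concave pmf

We divide $\mathcal S$ into pieces on which a sample of size $n$ cannot distinguish $\psi_0$ from a linear function. For an interval $J\subset\mathcal S$ with $|J|$ points, let $\kappa(J)$ be the sum of $-[\Delta\psi_0](y)$ over the interior points of $J$, that is, over those $y$ with $y\pm1\in J$. For odd $a$, let $aJ$ be the interval with the same centre as $J$ and with $a|J|$ points. A *dyadic* interval is one of the form $\{j2^k,\dots,(j+1)2^k-1\}$ with $k\ge0$.

**Definition 2.1.** An interval $J$ is *level* if $J\subset\mathcal S$ and $\max_J\psi_0-\min_J\psi_0\le1$. It is *flat* if it is level and
$$\kappa(J)\,|J|\sqrt{\mu(J)}\le1.$$
A dyadic interval $I$ is *admissible* if it is a single point of $\mathcal S$ or if $5I$ is flat. The maximal admissible intervals are called *cells*, and the *resolution* of $p_0$ is
$$R_n=1+\#\{\text{cells } I:\ \mu(I)\ge1\}.$$

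Dyadic subintervals of admissible intervals are admissible, and level intervals have at most $e/\max p_0$ points (Lemma A.1). Hence the cells partition $\mathcal S$.

The construction is a Whitney decomposition. Balancing curvature against noise in this way is familiar from local inference on convex functions (Cai, Low and Xia, 2013). The use of one family of sets for both upper and lower bounds recalls the cap coverings of Bárány and Larman (1988).

**Proposition 2.1.** *With $k=K(p_0)$,*
$$R_n\le C\min\{n^{1/5},\ k\log(2+n/k),\ |\mathcal S|\}.$$

The resolution depends on the unknown $p_0$. It is needed in the proofs, but not in the confidence sets.

## 3 Properties of the maximum likelihood estimator

Let $L_n(p)=\sum_i\log p(X_i)$. We use the following facts (Weyermann, 2008; see Theorem 3.1 of BJRP). The function $L_n$ has a unique maximiser $\widehat p_n=\exp\widehat\psi_n$ among log-concave pmfs. Its support is the range of the sample, and each of its knots is an observed value.

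Normalising a sequence cannot decrease $L_n(q)-n\sum_zq(z)$. Hence $\widehat p_n$ also maximises this criterion over all summable log-concave sequences $q\ge0$. Define
$$K_n=K(\widehat p_n),\qquad D_n(p)=L_n(\widehat p_n)-L_n(p),\qquad \Lambda_n=D_n(p_0).$$
Thus $2\Lambda_n$ is the likelihood ratio statistic at the true pmf. It dominates the usual losses, by the following discrete form of Remark 2.3 in Dümbgen, Samworth and Schuhmacher (2011).

**Lemma 3.1.** *For every log-concave pmf $p$, we have $2nh^2(\widehat p_n,p)\le n\,\mathrm{KL}(\widehat p_n\|p)\le D_n(p)$.*

### 3.1 Pruning the knots

Some knots of the MLE hardly affect the fit, and it is useful to discount them. Let $T$ be a set of knots of $\widehat p_n$ which contains the smallest and the largest observation. Let $\psi_T$ interpolate $\widehat\psi_n$ linearly between the points of $T$. Put $w_T=\widehat\psi_n-\psi_T\ge0$ on the range of the sample, and
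$$d_n(T)=n\sum_z\widehat p_n(z)\big\{e^{-w_T(z)}-1+w_T(z)\big\}.$$

**Definition 3.1.** The *pruned count* is $K_n^*=\min_T\{|T|+d_n(T)\}$.

Keeping every knot shows that $K_n^*\le K_n$. The next lemma shows that the criterion is of the same type as that of Akaike (1974).

**Lemma 3.2.** *Let $p_T$ be the pmf proportional to $\exp\psi_T$ on the range of the sample. Then $p_T$ is log-concave, $K(p_T)\le|T|$ and $D_n(p_T)\le d_n(T)$.*

**Remark 3.1.** The pruned count depends only on $n$ and $\widehat p_n$. Moreover, $d_n(T)$ is a sum of costs attached to successive pairs of points of $T$. Computing $K_n^*$ is therefore a shortest path problem with $K_n$ vertices and $K_n(K_n-1)/2$ edges.

## 4 Finite sample behaviour of the MLE

### 4.1 Upper and lower bounds for the likelihood ratio

A union bound over the possible positions of the knots would cost a logarithmic factor for each knot. We avoid this by comparing both the likelihood ratio and the knot count with $R_n$. The first step is an upper bound.

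**Proposition 4.1.** *For every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\Lambda_n+K_n^*\le C(R_n+t).$$

In the other direction, the cells supply a number of order $R_n$ of nearly orthogonal perturbations of $\psi_0$, which can be combined without destroying concavity. On average, each improves the log-likelihood by a constant.

**Proposition 4.2.** *There is an absolute constant $c_0>0$ such that $P(\Lambda_n<c_0R_n)\le Ce^{-cR_n}$.*

The next result is the key step. It says that a pmf with few knots cannot collect these gains, wherever its knots are placed. Neither can a pmf that is very close to $p_0$.

**Proposition 4.3.** *For every $\beta>0$ there are $\eta,c_\beta,C_\beta>0$, depending only on $\beta$, such that the following holds with probability at least $1-C_\beta e^{-c_\beta R_n}$. Every log-concave pmf $p$ with*
$$K(p)\le\eta R_n\qquad\text{or}\qquad 2nh^2(p,p_0)\le\eta R_n$$
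*satisfies $L_n(p)-L_n(p_0)\le\beta R_n$.*

### 4.2 The knots as degrees of freedom

Combining the three propositions eliminates $R_n$ and gives our main results.

**Theorem 4.4.** *There is an absolute constant $C_*$ with the following property. Let $p_0$ be any log-concave pmf on $\mathbb Z$, and let $n\ge3$ and $t\ge1$. With probability at least $1-e^{-t}$,*
$$\Lambda_n\le C_*\{K(p)+D_n(p)+t\}\quad\text{for all log-concave pmfs } p. \tag{4.1}$$
*On this event,*
$$2nh^2(\widehat p_n,p_0)\le n\,\mathrm{KL}(\widehat p_n\|p_0)\le\Lambda_n\le C_*(K_n^*+t)\le C_*(K_n+t). \tag{4.2}$$

**Theorem 4.5.** *Under the assumptions of Theorem 4.4, with probability at least $1-e^{-t}$,*
$$K_n^*\le C\{nh^2(\widehat p_n,p_0)+t\}.$$

Thus, with probability at least $1-2e^{-t}$, any two quantities $A$ and $B$ from the list
$$nh^2(\widehat p_n,p_0),\qquad n\,\mathrm{KL}(\widehat p_n\|p_0),\qquad \Lambda_n,\qquad K_n^*$$
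satisfy $A\le C(B+t)$. The first three depend on $p_0$, while the last is observed.

**Remark 4.1.** Inequality (4.1) also controls estimators other than the MLE. By Lemma 3.1 and the triangle inequality, $nh^2(p,p_0)\le D_n(p)+\Lambda_n$. On the event of Theorem 4.4, every log-concave pmf therefore satisfies
$$nh^2(p,p_0)\le(C_*+1)\{K(p)+D_n(p)+t\}.$$
This covers penalised fits, fits from an algorithm that was stopped early, and fits whose knots were chosen by eye.

**Remark 4.2.** BJRP (Section 4.1) expected the Hellinger rate to be slower than $\sqrt n$ when the support is infinite. Our bounds confirm this for every fixed log-concave $p_0$ with infinite support. The lengths of the cells are bounded independently of $n$, so $R_n\to\infty$. Propositions 4.2 and 4.3 then give $nh^2(\widehat p_n,p_0)\to\infty$ in probability.

### 4.3 Confidence sets for $p_0$

Fix $\alpha\in(0,1)$, let $t_\alpha=\log(3/\alpha)$, and define
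$$\mathcal C_n=\{p\text{ log-concave}:\ D_n(p)\le C_*(K_n^*+t_\alpha)\},\qquad \rho_n^2=\frac{C_*(K_n^*+t_\alpha)}{2n}.$$
This is a likelihood ratio region in which the pruned count takes the place of the dimension. By Lemma 3.1, each of its members lies within Hellinger distance $\rho_n$ of the MLE.

**Corollary 4.6.** *For every log-concave $p_0$ and $n\ge3$, the following statements hold together with probability at least $1-\alpha$:*

1. $p_0\in\mathcal C_n$;
2. $\rho_n^2\le C\{h^2(\widehat p_n,p_0)+t_\alpha/n\}$;
3. $n\rho_n^2\le C\big[\min\{n^{1/5},\,k\log(2+n/k),\,|\mathcal S|\}+t_\alpha\big]$, *where $k=K(p_0)$.*

The second statement compares $\rho_n$ with the radius of the smallest Hellinger ball around the MLE that contains $p_0$. The two squared radii agree up to an absolute factor and the parametric term $t_\alpha/n$. Coverage is retained if $K_n^*$ is replaced by $K_n$.

## 5 Grouped data and log-concave densities

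Grouping a log-concave density into intervals of equal width gives a log-concave pmf (BJRP, Proposition 2.3). Our constants do not depend on the pmf, so the results above apply to grouped data with any fixed width, including one chosen as a function of $n$.

We may also let the width tend to zero. Recall that the MLE $\widehat f_n$ of a log-concave density is supported on the range of the sample and has a piecewise linear logarithm there (Dümbgen and Rufibach, 2009).

**Corollary 5.1.** *Let $X_1,\dots,X_n$, $n\ge3$, be independent with a log-concave density $f_0$ on $\mathbb R$. Let $K_n$ be the number of knots of $\log\widehat f_n$, including the two endpoints. For every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\sum_{i=1}^n\log\frac{\widehat f_n(X_i)}{f_0(X_i)}\le C_*(2K_n+t).$$

The proof uses the full strength of (4.1), since the knot count of the discrete MLE need not converge as the grid is refined.

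## 6 Discussion

We have shown that the number of knots of the log-concave MLE bounds its error in the same way as the dimension of a parametric model does, up to an absolute factor. In particular, the choice of the knots by the data costs no more than this factor. After pruning, the count also bounds the error from below.

The results have three limitations.

- The constant $C_*$ could be traced through the proofs, but the value obtained would be too large for practical use. It cannot be smaller than $1/2$. Indeed, for a binomial pmf and $n\to\infty$, the MLE eventually equals the empirical pmf, $K_n=|\mathcal S|$, and $2\Lambda_n$ is asymptotically $\chi^2$ with $|\mathcal S|-1$ degrees of freedom, where $|\mathcal S|$ may be arbitrarily large.
- Theorem 4.5 is proved for $K_n^*$ only. We do not claim it for $K_n$.
- The model must be correctly specified. If $p_0$ is uniform on $\{0,2\}$, then $K_n\le2$, while $h(\widehat p_n,p_0)$ stays away from zero.

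Finally, our statements concern global errors, and do not establish the coverage of the pointwise intervals of BJRP. Balabdaoui, Durot and Koladjo (2017) pointed out an error in the pointwise limit theorem behind those intervals. That theorem is not used here.

## Appendix: Proofs

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Put $R=R_n$ and $m_0=\max p_0$, and note that $R\le n+1$.

Let $N(z)$ be the number of observations equal to $z$, and let $\nu=N-\mu$. We write $\mu(g)=\sum_z\mu(z)g(z)$, and similarly $N(g)$ and $\nu(g)$.

Let $\phi(s)=e^s-1-s$ and $\phi^*(y)=(1+y)\log(1+y)-y$. For $s,y\ge0$ and $a\ge1$,
$$sy\le\phi(s)+\phi^*(y),\qquad \phi^*(ay)\le a^2\phi^*(y). \tag{A.1}$$

For a summable sequence $q\ge0$, put
$$\Lambda(q)=L_n(q)-L_n(p_0)-n\Big(\sum_zq(z)-1\Big).$$
Its maximum over log-concave sequences is $\Lambda(\widehat p_n)=\Lambda_n\ge0$.

### A.1 Proofs for Section 3

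*Proof of Lemma 3.1.* The first inequality is standard. For the second, we may assume $D_n(p)<\infty$, so that $\psi=\log p$ is finite on the range of the sample. On that range $\widehat\psi_n+s(\psi-\widehat\psi_n)$ is concave for $0\le s\le1$. Differentiating $\Lambda$ along this path at $s=0$ gives
$$\sum_z\{N(z)-n\widehat p_n(z)\}\{\psi(z)-\widehat\psi_n(z)\}\le0,$$
which is the claim. ∎

*Proof of Lemma 3.2.* Only the last assertion needs proof. In the interior of the range, $\Delta w_T$ vanishes off the knots of $\widehat p_n$. Hence $\widehat\psi_n+sw_T$ is concave for all small $|s|$, and differentiation gives $N(w_T)=n\sum_z\widehat p_n(z)w_T(z)$. With $\sigma=\sum_ze^{\psi_T(z)}$,
$$D_n(p_T)=N(w_T)+n\log\sigma\le N(w_T)+n(\sigma-1)=d_n(T).\qquad∎$$

### A.2 Preliminary bounds

**Lemma A.1.** *Let $p$ be a log-concave pmf with maximum $m$.*

(a) *The interval $J=\{p\ge m/e\}$ satisfies $c/m\le|J|\le e/m$, and $\sum_z\sqrt{p(z)}\lesssim m^{-1/2}$.*

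(b) *An interval on which $\log p$ is finite and oscillates by at most $1$ has at most $e/m$ points.*

(c) *For all $x,y$, we have $p(x)p(y)\le(1+|x-y|)^{-2}$.*

*Proof.* (a) Clearly $|J|\le e/m$. By concavity, $\{p\ge me^{-j}\}$ has at most $2j|J|$ points for each integer $j\ge1$. Summing over $j$ gives $1\lesssim m|J|$ and $\sum\sqrt p\lesssim\sqrt m\,|J|$.

(b) Translate the interval towards a mode until it contains that mode. The oscillation does not increase, so the translate lies in $J$.

(c) By concavity and the inequality between arithmetic and geometric means, the average of $p$ between $x$ and $y$ is at least $\sqrt{p(x)p(y)}$. ∎

**Lemma A.2.** (a) *For $t\ge1$, we have $P\{\Lambda_n>C(n+t)\}\le e^{-t}$.*

(b) *There are an absolute constant $A$ and an event $\Omega_0$, with $P(\Omega_0)\ge1-3e^{-cn}$, on which every log-concave pmf $p$ with $\Lambda(p)\ge0$ satisfies $\max p\le Am_0$.*

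*Proof.* Let $U=\sum_i\log\{m_0/p_0(X_i)\}$. Lemma A.1(a) gives $Ee^{U/2}\le C^n$.

(a) Put $X_{n+1}=X_1$ and
$$v_i=\log_+\frac1{m_0(1+|X_{i+1}-X_i|)}.$$
By Lemma A.1(c), $\Lambda_n\le U+\sum_{i=1}^nv_i$. Since $p_0\le m_0$,
$$E(e^{v_i/2}\mid X_i)\le1+2\sqrt{m_0}\sum_{1\le j\le1/m_0}j^{-1/2}\le5.$$
Successive conditioning gives $E\exp(\frac12\sum_{i<n}v_i)\le5^{n-1}$. Hölder's inequality, applied to the three terms $U$, $\sum_{i<n}v_i$ and $v_n$, yields $Ee^{\Lambda_n/6}\le C^n$. Now use Markov's inequality.

(b) If $m_0\ge1/48$, it suffices that $A\ge48$. Otherwise each interval $\{z:|z-y|\le1/(48m_0)\}$ has probability at most $1/16$. Let $\Omega_0$ be the event that each such interval contains at most $n/4$ observations and that $U\le Cn$. It has the stated probability, by the Dvoretzky–Kiefer–Wolfowitz inequality and the bound on $Ee^{U/2}$.

Let $p$ have maximum $m\ge m_0$, attained at $y$. On $\Omega_0$, Lemma A.1(c) gives $p(X_i)\le48^2m_0^2/m$ for at least $3n/4$ observations, and $p(X_i)\le m$ for the others. Therefore
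$$\Lambda(p)\le U+2n\log48-\tfrac n2\log(m/m_0).$$
This is negative once $m/m_0$ exceeds an absolute constant. ∎

### A.3 The geometry of the cells

For a cell $I$, write $M_I=\mu(I)$. Let $I^+=3I$ if $|I|\ge2$, and $I^+=I$ otherwise. If $I'$ is the dyadic parent of $I$, put $\widetilde I=5I'$. Then $|\widetilde I|=10|I|$ and $\widetilde I\subset11I$. By the maximality of $I$, the interval $\widetilde I$ is not flat.

Call a level interval $I$ *steep* if $33I$ is not level. Every cell is level, and we call a cell *bent* if it is not steep. For a bent cell, $\widetilde I$ is level but not flat, so
$$\kappa(\widetilde I)\gtrsim\frac1{|I|\sqrt{M_I}}. \tag{A.2}$$

**Lemma A.3.** (a) *Each point belongs to $I^+$ for at most nine cells $I$.*

(b) *Every steep interval $I$ lies in a half-line of $\mu$-mass at most $C\mu(I)$. For each $m>0$, a disjoint family of steep intervals has at most $C$ members with mass in $[m,2m)$.*

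(c) *For each $L\ge1$, the sum of $\sqrt{M_I}$ over the cells with $M_I<L$ is bounded by a constant depending only on $L$.*

*Proof.* (a) Let $|I|\ge2$ and $x\in3I$, and let $J$ be the cell containing $x$. The dyadic interval $I_1\ni x$ of length $|I|/2$ satisfies $5I_1\subset5I$, so it is admissible. Hence $|J|\ge|I|/2$.

If $|J|\ge4|I|$, then $I\subset3J$, and the same argument with the roles exchanged gives $|I|\ge|J|/2$, a contradiction. For given $x$, this leaves three lengths for $I$ and three positions for each length. A singleton cell $I=J$ is among these possibilities.

(b) Let $\ell=|I|$ and fix $x\in I$, so that $\ell\mu(x)\le e\mu(I)$. Let $w$ maximise $\psi_0$ on $33I$. There is $y\in33I$ with $\psi_0(y)<\psi_0(w)-1$, where the value $-\infty$ is allowed. Choose $y=x$ if possible. From $y$ onwards, in the direction away from $w$, the function $\psi_0$ falls by at least $1/(33\ell)$ at each step.

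If $y=x$, the union of $I$ and this half-line has mass $\lesssim\ell\mu(x)$. Otherwise $\mu\le e\mu(x)$ on $33I$, and the union of $33I$ and this half-line has mass $\lesssim\ell\mu(x)$. This proves the first assertion.

Half-lines in the same direction are nested. All steep intervals with mass in $[m,2m)$ therefore lie in a set of mass at most $Cm$, and the second assertion follows.

(c) For steep cells, use (b). Let $I$ be bent, with $\ell=|I|$. Since $33I$ is level, concavity bounds the increments of $\psi_0$ within $\widetilde I$ by $1/\ell$ in absolute value. Hence $\kappa(\widetilde I)\le2/\ell$, and (A.2) gives $M_I\gtrsim1$.

Also, $\kappa(\widetilde I)$ is the first increment of $\psi_0$ in $\widetilde I$ minus the last. On one side of $\widetilde I$, therefore, $\psi_0$ falls by at least $\kappa(\widetilde I)/2$ at each outward step. Thus $I$ lies in a half-line of mass
$$\lesssim M_I+\frac{M_I}{\ell\,\kappa(\widetilde I)}\lesssim M_I^{3/2}.$$
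It follows that there are at most $CL^{3/2}$ bent cells with $M_I<L$. ∎

*Proof of Proposition 2.1.* The bound by $|\mathcal S|$ is obvious.

For the second bound, Lemma A.3(b) shows that the number of steep cells with $M_I\ge1$ is $\lesssim\log n\lesssim k\log(2+n/k)$. If $I$ is bent, then $\widetilde I$ contains a knot $y$ of $p_0$, and $M_I\asymp\mu(y)|I|$. For given $y$ and $m$, only boundedly many such cells have $M_I\in[m,2m)$. The number of bent cells with $M_I\ge1$ is therefore
$$\lesssim\sum_{j\ge0}\min(k,n2^{-j})\lesssim k\log(2+n/k).$$

For the first bound, repeat Definition 2.1 with "level" in place of "flat". This gives a coarser partition of $\mathcal S$ into steep intervals $V$. Fix one, of length $\lambda$. It contains at most eight cells longer than $\lambda/8$.

If a cell $I\subset V$ has length $\ell\le\lambda/8$, then $5V$ is level and $\widetilde I\subset3V$. Consequently
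$$\kappa(\widetilde I)\gtrsim\ell^{-3/2}\{\mu(V)/\lambda\}^{-1/2},\qquad \kappa(3V)\le2/\lambda.$$
The intervals $\widetilde I$ of a given length have bounded overlap. The number of cells of length $\ell$ in $V$ is thus
$$\lesssim\min\big\{\lambda/\ell,\ (\ell/\lambda)^{3/2}\mu(V)^{1/2}\big\}.$$
Summing over dyadic $\ell$ shows that $V$ contains $\lesssim1+\mu(V)^{1/5}$ cells. By Lemma A.3(b), the sum of these bounds over the $V$ with $1\le\mu(V)\le n$ is $\lesssim n^{1/5}$. ∎

### A.4 The sampling noise on the cells

For a cell $I$, define $\varepsilon_I=\min(1,M_I^{-1/2})$ and
$$\|\nu\|_I=\max_{x\in I}\big|\nu(I\cap(-\infty,x])\big|,\qquad W_I=M_I\,\phi^*\!\big(\|\nu\|_I/M_I\big)+\min(1,M_I).$$
Let $W=\sum_IW_I$. By (A.1), and since $\phi(s)\le s^2$ on $[0,1]$,
$$\varepsilon_I\|\nu\|_I\le W_I,\qquad N(I)\le2M_I+W_I. \tag{A.3}$$

**Lemma A.4.** *For every nonrandom family $\mathcal A$ of cells,*
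$$E\exp\Big(c\sum_{I\in\mathcal A}W_I\Big)\le C\exp\big(C\,\#\{I\in\mathcal A:M_I\ge1\}\big).$$
*In particular, $W\lesssim R+t$ with probability at least $1-e^{-t}$.*

*Proof.* By monotone convergence we may take $\mathcal A$ finite. By Lemma A.3(c), it suffices to treat the convex functional
$$F(\nu)=\sum_{I\in\mathcal A}M_I\phi^*(\|\nu\|_I/M_I).$$

Extend the sample to an infinite sequence, and let $\nu_j$ be the centred counts of the first $j$ observations. These form a martingale, so $Ee^{cF(\nu_j)}$ is nondecreasing in $j$. If $\Pi$ is an independent Poisson variable with mean $n$, then $P(\Pi\ge n)\ge1/2$, and hence
$$Ee^{cF(\nu)}\le2Ee^{cF(\nu_\Pi)}.$$
Now $\nu_\Pi=\widetilde\nu-(\Pi/n-1)\mu$, where the $\widetilde\nu(z)$ are independent centred Poisson variables with parameters $\mu(z)$. Convexity and (A.1) give
$$F(\nu_\Pi)\le2\sum_{I\in\mathcal A}Y_I+2Y,$$
where $Y_I=M_I\phi^*(\|\widetilde\nu\|_I/M_I)$ and $Y=n\phi^*(|\Pi/n-1|)$.

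Doob's inequality, applied to the exponential of the partial sums, gives $P(Y_I\ge w)\le2e^{-w}$. The same bound holds for $Y$. Thus $Ee^{Y_I/2}\le3$ and $Ee^{Y/2}\le3$.

If $M_I<1$, then $Y_I\le M_I$ unless $I$ contains a point of the Poisson sample, which has probability at most $M_I$. In this case
$$Ee^{Y_I/4}\le e^{M_I}+\sqrt{3M_I}\le e^{C\sqrt{M_I}}.$$
Take $c=1/16$. The Cauchy–Schwarz inequality, the independence of the $Y_I$ and Lemma A.3(c) complete the proof. ∎

Given a log-concave pmf $p$, define $u=\log(p/p_0)$ and $f=\max(u,-2)$ on $\mathcal S$. Put
$$H_J=n\sum_{z\in J}\big(\sqrt{p(z)}-\sqrt{p_0(z)}\big)^2,\qquad H=H_{\mathbb Z}=2nh^2(p,p_0).$$
Since $u\le f\le2(e^{u/2}-1)$, we have the basic inequality
$$\Lambda(p)+H=N(u)-2\mu(e^{u/2}-1)\le\nu(f). \tag{A.4}$$

For a cell $I$, let $I^\circ$ be the set of integers within distance $|I|/2$ of $I$, and let $s_I=\max_{I^\circ}|f|$.

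**Lemma A.5.** *Let $p$ be a log-concave pmf with $\max p\le Am_0$, and let $I$ be a cell.*

(a) $M_I\phi(s_I)\lesssim H_{I^+}+\min(1,M_I)$.

(b) $|\nu(f1_I)|\le H_{I^+}/18+CW_I$.

(c) *There is an absolute $\gamma_0>0$ such that, if $\gamma\le\gamma_0$, $M_I\ge1/\gamma$ and $H_{I^+}\le\gamma$, then $|\nu(f1_I)|\lesssim\gamma^{1/4}W_I$.*

*Proof.* We drop the index from $M_I$, $s_I$ and $\varepsilon_I$, and put $\ell=|I|$. By (A.1), for $0<\theta\le1$,
$$\|\nu\|_I\,s\le\theta M\phi(s)+W_I/\theta. \tag{A.5}$$

If $\ell=1$, then $H_I=M(e^{u/2}-1)^2\gtrsim M\phi(s)$ and $|\nu(f1_I)|=\|\nu\|_Is$. All three claims follow from (A.3) and (A.5).

Now let $\ell\ge2$. Then $\mu\asymp M/\ell$ on $3I$. Let $r$ be $\psi_0$ minus its chord over $3I$. By flatness, $0\le r\le\varepsilon$. Both $r$ and $v=u+r$ are concave on $3I$.

(a) We first show that if $|v(x)|\ge a>0$ for some $x\in I^\circ$, then $|v|\ge a/2$ at $\gtrsim\ell$ points of $3I$. Note that $3I$ contains all integers within distance $\ell/2$ of $x$. Let $d=\lfloor\ell/12\rfloor$. There are three cases.

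- If $v(x)\le-a$, then $v\le-a$ throughout one side of $x$.
- If $v(x)\ge a$ and $v(x+d)\ge a/2$, then $v\ge a/2$ on $[x,x+d]$.
- If $v(x)\ge a$ and $v(x+d)<a/2$, then $v\le3v(x+d)-2v(x)\le-a/2$ on $[x+3d,x+\ell/2]$.

If $s\ge6\varepsilon$, apply this with $a=s-\varepsilon$. It gives $|u|\ge s/4$ at $\gtrsim\ell$ points, so that $H_{3I}\gtrsim M\min(1,s^2)$. If $s<6\varepsilon$, then $Ms^2\le36\min(1,M)$. This proves (a) when $s\le3$.

If $s>3$, then $u(x)=s$ for some $x\in I^\circ$. By Lemma A.1(a) and (b), the interval $\{p\ge p(x)/e\}$ has $\gtrsim1/(Am_0)\gtrsim\ell$ points. It contains $x$, so $\gtrsim\ell$ of these points lie in $3I$. At each of them $u\ge s-2$. Hence $H_{3I}\gtrsim Me^s$.

(b) We have
$$f=\max\{\max(v,-2),\,r-2\}-r.$$
The functions $\max(v,-2)$ and $r$ are unimodal, and are bounded in absolute value on $I$ by $s+\varepsilon$ and $\varepsilon$. Thus the total variation $\mathrm{TV}_I(f)$ of $f$ on $I$ is $\lesssim s+\varepsilon$. Summation by parts gives
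$$|\nu(f1_I)|\le\|\nu\|_I\big\{\max_I|f|+\mathrm{TV}_I(f)\big\}\lesssim\|\nu\|_I(s+\varepsilon). \tag{A.6}$$
Now use (A.3), part (a), and (A.5) with a small absolute $\theta$.

(c) By (a), $s\lesssim M^{-1/2}$. For small $\gamma_0$, therefore, $f=u$ and $|u|\le1$ on $I^\circ$. The Cauchy–Schwarz inequality then gives
$$\sum_{I^\circ}|u|\lesssim\ell\sqrt{\gamma/M}.$$
The concave functions $v$ and $r$ are $O(M^{-1/2})$ on $I^\circ$. Hence their increments within $[\min I,\ \max I+\ell/4]$ are $O(M^{-1/2}/\ell)$. The sum of $|\Delta u|\le-\Delta v-\Delta r$ over the interior of this interval is thus $O(M^{-1/2}/\ell)$.

Take $\gamma_0\le4^{-4}$ and $b=\lceil\gamma^{1/4}\ell\rceil$, so that $b-1<\ell/4$. If $x$ and $x+1$ belong to $I$, then
$$|u(x+1)-u(x)|\le\frac{|u(x+b)|+|u(x)|}b+\sum_{j=1}^{b-1}\big|[\Delta u](x+j)\big|.$$
Summing over $x$ yields
$$\mathrm{TV}_I(u)\lesssim\frac\ell b\sqrt{\frac\gamma M}+\frac{b-1}{\ell\sqrt M}\lesssim\frac{\gamma^{1/4}}{\sqrt M}.$$
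The same bound holds for $\max_I|u|$, which exceeds the average of $|u|$ on $I$ by at most $\mathrm{TV}_I(u)$. The first inequality in (A.6), together with (A.3), finishes the proof. ∎

Summing part (b) over the cells, and using (A.4) and Lemma A.3(a), we find that on $\Omega_0$,
$$\Lambda(p)+H/2\lesssim W\quad\text{for every log-concave pmf } p\text{ with }\Lambda(p)\ge0. \tag{A.7}$$

### A.5 Proof of Proposition 4.1

If the bound $3e^{-cn}$ in Lemma A.2(b) exceeds $e^{-t}/2$, then $n\lesssim t$. The claim then follows from Lemma A.2(a) and $K_n^*\le K_n\le n$.

Otherwise, with probability at least $1-e^{-t}$, the event $\Omega_0$ occurs and $W\lesssim R+t$. Take $p=\widehat p_n$. By (A.7), $\Lambda_n+H\lesssim W$, so it remains to show that $K_n^*\lesssim H+W$.

Form $T$ by keeping all knots in the cells with $s_I>1$, and only the first and last knot in each other cell. This set contains the extreme observations.

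If $s_I>1$, then the number of knots in $I$ is at most
$$N(I)\lesssim M_I+W_I\lesssim H_{I^+}+W_I,$$
by (A.3) and Lemma A.5(a). Any other cell contributes at most $2\min\{1,N(I)\}\lesssim W_I$ points, since $W_I\ge1$ when $M_I\ge1$, and $N(I)\le3W_I$ when $M_I<1$. Thus $|T|\lesssim H+W$.

The function $w_T$ vanishes except between the first and last knot of a cell with $s_I\le1$ and $|I|\ge2$. There it is the difference between the function $v$ of the preceding proof and one of its chords. Hence $w_T\le2(s_I+\varepsilon_I)$, and also $n\widehat p_n\le e\mu$ on such a cell. By Lemma A.5(a),
$$d_n(T)\le\frac n2\sum_z\widehat p_n(z)w_T(z)^2\lesssim\sum_{I:\,s_I\le1}M_I(s_I^2+\varepsilon_I^2)\lesssim H+W.\qquad∎$$

### A.6 Proof of Proposition 4.2

We may assume that $R$ exceeds a large absolute constant. We shall construct $m\gtrsim R$ nonrandom functions $g_1,\dots,g_m\ge0$ on $\mathcal S$ with the following properties, where $G=\sum_jg_j$ and $G_B=\sum_{j\in B}g_j$.

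(i) For some absolute $\tau_0>0$, the function $\psi_0-\tau G_B$ is concave on $\mathcal S$ for every $B\subset\{1,\dots,m\}$ and $0<\tau\le\tau_0$.

(ii) For each $j$, we have $\mu(g_j^2)\asymp1$, $\mu(g_j^4)\lesssim1$ and $\mu(\{g_j>0\})\le n/2$.

(iii) For all integers $k\ge2$, we have $\mu(G^k)\le k!\,C^km$.

*These properties suffice.* By (ii) and the Cauchy–Schwarz inequality,
$$E\nu(g_j)^2=\mu(g_j^2)-\mu(g_j)^2/n\ge\mu(g_j^2)/2\gtrsim1,\qquad E\nu(g_j)^4\lesssim1.$$
Hölder's inequality gives $E|\nu(g_j)|\gtrsim1$. Since $\nu(g_j)$ is centred, the sum of negative parts $Z=\sum_j\nu(g_j)_-$ has mean $\gtrsim m$.

To show that $Z$ concentrates, we use the martingale argument of Yurinskii (1976). Replacing $X_i$ by $X_i'$ changes $Z$ by at most $G(X_i)+G(X_i')$. The $i$th difference of the Doob martingale of $Z$ is therefore bounded in absolute value by $G(X_i)+EG(X_1)$. By (iii), for $s>0$ below an absolute constant,
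$$Ee^{-s(Z-EZ)}\le\exp\Big(\sum_{k\ge2}\frac{(2s)^k\mu(G^k)}{k!}\Big)\le e^{Cs^2m}.$$
Hence $Z\gtrsim m$ with probability at least $1-e^{-cm}$.

On this event take $B=\{j:\nu(g_j)<0\}$. By (i), for a sufficiently small absolute $\tau$,
$$\Lambda_n\ge\Lambda(p_0e^{-\tau G_B})=\tau Z-\mu\big(\phi(-\tau G_B)\big)\ge\tau Z-\tfrac12\tau^2\mu(G^2)\gtrsim m.$$

*Choice of the cells.* We use only cells with $1\le M_I\le n/C_1$, where $C_1$ is a large absolute constant. There are at least $R/2$ of these. By Lemma A.3(b), at least $R/6$ of them are of one of three kinds: steep cells in a right half-line of mass $\lesssim M_I$, steep cells in such a left half-line, or bent cells. We construct one function $g_I$ for each cell of that kind. In each construction $\mu(\{g_I>0\})\lesssim M_I$, so the last part of (ii) holds when $C_1$ is large.

*Steep cells.* By symmetry, consider right half-lines. Let $a=\min I$, so that $\mu([a,\infty))\asymp M_I$. Let $g_I(z)$ be the multiple of $(z-a+1)_+$ for which $\mu(g_I^2)=1$. These functions are convex, so (i) holds.

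Let $Y$ have the law of $X_1-a+1$ given $X_1\ge a$. A log-concave pmf has nondecreasing hazard rate. With $b=\lceil2EY\rceil$, it follows that
$$P(Y>jb)\le P(Y>b)^j\le2^{-j}.$$
Thus $(EY^k)^{1/k}\lesssim kEY$. Writing $\|\cdot\|_k$ for the norm of $L^k(\mu)$, we obtain
$$\|g_I\|_k\lesssim kM_I^{1/k-1/2},\qquad k\ge2.$$
This proves (ii).

For $k\ge3$, Lemma A.3(b) gives $\|G\|_k\lesssim k\sum_IM_I^{-1/6}\lesssim k$. For $k=2$, note that if $M_I\le M_J$, then
$$\mu(g_Ig_J)\le\|g_I\|_2\,\|g_J\|_4\,\mu(\{g_I>0\})^{1/4}\lesssim(M_I/M_J)^{1/4}.$$
Lemma A.3(b) now gives $\mu(G^2)\lesssim m$, and (iii) follows.

*Bent cells.* We use the following observation, which holds because $33I$ is level for every bent cell $I$.

(∗) For a bent cell $J$ and an integer $j\ge0$, only boundedly many bent cells $I$ of length $2^j|J|$ satisfy $33I\cap33J\ne\emptyset$, and each of them has $M_I\asymp2^jM_J$.

Go through our bent cells in order of increasing length. Select $J$ if $\widetilde J$ is disjoint from the corresponding intervals of all cells already selected. To each of our cells $I$ we can then assign a selected cell $J=J(I)$ with $|J|\le|I|$ and $\widetilde J\cap\widetilde I\ne\emptyset$. In particular, $\widetilde J\subset31I$.

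With $\delta=-\Delta\psi_0$, define
$$g_I(z)=\frac1{\sqrt{M_I}}\sum_y\frac{\delta(y)}{\kappa(\widetilde J)}\Big(1-\frac{|z-y|}{|I|}\Big)_+,$$
where $y$ runs over the interior points of $\widetilde J$. This function vanishes outside $33I$, is at most $M_I^{-1/2}$, and has sum $|I|M_I^{-1/2}$. Since $\mu\asymp M_I/|I|$ on $33I$, property (ii) follows, the lower bound by the Cauchy–Schwarz inequality.

At an interior point $y$ of $\widetilde J$,
$$-[\Delta g_I](y)\le\frac{2\delta(y)}{\kappa(\widetilde J)\,|I|\sqrt{M_I}},$$
and elsewhere $-\Delta g_I\le0$. By (∗) and (A.2),
$$\sum_{I:\,J(I)=J}\frac1{|I|\sqrt{M_I}}\lesssim\frac1{|J|\sqrt{M_J}}\lesssim\kappa(\widetilde J).$$
The selected intervals $\widetilde J$ are disjoint. Hence $-\Delta G_B\le C\delta$ in the interior of $\mathcal S$, which proves (i).

Finally, if $|J|\le|I|$ and the supports of $g_I$ and $g_J$ meet, then $\mu(g_Ig_J)\lesssim(M_J/M_I)^{1/2}$. By (∗), $\mu(G^2)\lesssim m$. Applying (∗) to a shortest cell $J$ with $g_J(z)>0$ also gives $G(z)\lesssim M_J^{-1/2}\le1$. These two bounds imply (iii). ∎

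### A.7 Proof of Proposition 4.3

Fix a small $\gamma>0$, to be chosen in terms of $\beta$, and put $\bar\gamma=\gamma\log(e/\gamma)$. The implied constants below do not depend on $\gamma$. Call a cell *large* if $M_I\ge1/\gamma$. There are at most $R$ large cells.

By adjusting $C_\beta$, we may assume that $R$ is large in terms of $\gamma$. In particular, we assume that $\gamma R\ge1$ and, using Lemma A.3(c), that at most $\gamma R$ cells have $1\le M_I<1/\gamma$.

We work on the intersection of three events.

*First event.* We require that $\Omega_0$ occurs and $W\lesssim R$. This fails with probability at most $Ce^{-cR}$. We need only consider pmfs $p$ with $\Lambda(p)\ge0$. On the first event Lemma A.5 applies to all of them, and (A.7) gives $H\lesssim R$.

By Lemma A.5(a), a large cell with $s_I>1$ has $H_{I^+}\gtrsim1/\gamma$. There are therefore at most $C_2\gamma R$ such cells, for an absolute constant $C_2$. Put $C_3=C_2+9$.

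*Second event.* Call a family of cells *exceptional* if it consists of all cells that are not large, together with at most $C_3\gamma R$ large ones. For small $\gamma$, there are at most $e^{C\bar\gamma R}$ exceptional families. Lemma A.4 and a union bound show that, except with probability $e^{-\bar\gamma R}$,
$$\sum_{I\in\mathcal A}W_I\lesssim\bar\gamma R\quad\text{for every exceptional family }\mathcal A.$$
Let $\mathcal G$ be the union of the cells outside an exceptional family. By (A.4) and Lemmas A.3(a) and A.5(b), on the first two events,
$$\Lambda(p)\le\nu(f1_{\mathcal G})+C\bar\gamma R. \tag{A.8}$$

*Third event.* Take an exceptional family, and cut the ordered list of the remaining cells into at most $\gamma R+1$ consecutive groups. Let $\mathcal V$ be the linear space of functions that vanish outside $\mathcal G$ and are linear combinations of $1$, $z$ and $\psi_0(z)$ on each group. There are at most $e^{C\bar\gamma R}$ such spaces, each of dimension at most $6\gamma R$.

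For a large absolute constant $C_4$, consider the symmetric convex body
$$\mathcal B=\{w\in\mathcal V:\ \max|w|\le1,\ \mu(w^2)\le C_4R\}.$$
In the norm that it defines, $\mathcal B$ has a $\frac12$-net with at most $5^{\dim\mathcal V}$ points. The supremum of $\nu$ over $\mathcal B$ is at most twice its maximum over the net. For each $w\in\mathcal B$, Bernstein's inequality gives
$$P\{\nu(w)>y\}\le\exp\{-cy^2/(R+y)\}.$$
A union bound shows that, except with probability $e^{-\bar\gamma R}$,
$$\sup_{w\in\mathcal B}\nu(w)\lesssim\sqrt{\bar\gamma}\,R\quad\text{for all these spaces }\mathcal V. \tag{A.9}$$

*Few knots.* Suppose that $K(p)\le\gamma R$. The large cells that contain a knot of $p$ or have $s_I>1$, together with the cells that are not large, form an exceptional family. On the corresponding set $\mathcal G$ we have $f=u$ and $|u|\le1$, so that $\mu(u^21_{\mathcal G})\lesssim H\lesssim R$.

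The knots of $p$ cut the cells of $\mathcal G$ into at most $\gamma R+1$ groups, and $\log p$ is affine on each group. Hence $f1_{\mathcal G}$ belongs to one of the bodies $\mathcal B$. By (A.8) and (A.9),
$$\Lambda(p)\lesssim\sqrt{\bar\gamma}\,R.$$

*Small error.* Suppose that $H\le\gamma^2R$. By Lemma A.3(a), at most $9\gamma R$ cells have $H_{I^+}>\gamma$. Together with the cells that are not large, these form an exceptional family. Lemma A.5(c) applies to every other cell. By (A.8),
$$\Lambda(p)\lesssim\gamma^{1/4}W+\bar\gamma R\lesssim(\gamma^{1/4}+\bar\gamma)R.$$

Choose $\gamma$ so that both bounds are at most $\beta R$, and take $\eta=\gamma^2$. ∎

### A.8 Proofs of the main results

*Proof of Theorems 4.4 and 4.5.* Apply Propositions 4.2 and 4.3 with $\beta=c_0/2$. Outside an event of probability at most $Ce^{-cR}$, we have $\Lambda_n\ge c_0R$, and every log-concave pmf with $K(p)\le\eta R$ satisfies
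$$D_n(p)=\Lambda_n-\Lambda(p)\ge c_0R/2.$$
Also $2nh^2(\widehat p_n,p_0)>\eta R$ there, because $\Lambda(\widehat p_n)>\beta R$.

If $Ce^{-cR}>e^{-t}/2$, then $R\lesssim t$. In either case, therefore, with probability at least $1-e^{-t}/2$,
$$R\lesssim K(p)+D_n(p)+t\ \text{ for all log-concave } p,\qquad R\lesssim nh^2(\widehat p_n,p_0)+t.$$
Combining this with Proposition 4.1, applied with $t+1$, gives (4.1) and Theorem 4.5. Lemmas 3.1 and 3.2 give (4.2). ∎

*Proof of Corollary 4.6.* Intersect the events of Theorem 4.4, Theorem 4.5 and Proposition 4.1 for $t=t_\alpha$, and use Proposition 2.1. ∎

*Proof of Corollary 5.1.* For $a>0$, the variables $Z_i=\lfloor X_i/a\rfloor$ have a log-concave pmf $p_0^a$. A superscript $a$ will refer to this grouped sample. We let $a\to0$ along a sequence, with $n$ fixed. Almost surely the $X_i$ are distinct and lie in the interior of the support of $f_0$, so $p_0^a(Z_i)/a\to f_0(X_i)$. Write $\widehat L=\sum_i\log\widehat f_n(X_i)$.

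Extend $\log\widehat f_n$ to a concave function $\varphi$ on $\mathbb R$ by prolonging its first and last pieces. Let $q^a$ be the pmf proportional to $e^{\varphi(az)}$ on $\min_iZ_i\le z\le\max_iZ_i$. It is log-concave, with $K(q^a)\le2K_n$. By the convergence of Riemann sums,
$$L_n^a(q^a)-n\log a\to\widehat L.$$

Conversely, interpolate the values $\widehat p_n^{\,a}(z)/a$ log-linearly between the points $az$. The result is log-concave, and its integral is at most one by the convexity of the exponential. Hence $L_n^a(\widehat p_n^{\,a})-n\log a$ is at most the maximal log-likelihood of the sample $(aZ_i)$ over log-concave densities.

That maximum tends to $\widehat L$. Indeed, by Theorem 2.15 of Dümbgen, Samworth and Schuhmacher (2011), the supremum of $\int\log f\,dQ$ over log-concave densities $f$ is continuous in $Q$, for the first Wasserstein distance, on the nondegenerate distributions with finite mean.

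It follows that, almost surely,
$$D_n^a(q^a)\to0,\qquad \Lambda_n^a\to\sum_i\log\frac{\widehat f_n(X_i)}{f_0(X_i)}.$$
If the last sum exceeds $C_*(2K_n+t)$, then (4.1) fails for the grouped sample, with $p=q^a$, for all sufficiently small $a$. By Fatou's lemma and Theorem 4.4, this has probability at most $e^{-t}$. ∎

## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control* **19** 716–723.

Balabdaoui, F., Durot, C. and Koladjo, F. (2017). On asymptotics of the discrete convex LSE of a p.m.f. *Bernoulli* **23** 1449–1480. arXiv:1404.3094.

Balabdaoui, F., Jankowski, H., Rufibach, K. and Pavlides, M. (2013). Asymptotics of the discrete log-concave maximum likelihood estimator and related applications. *J. R. Stat. Soc. Ser. B* **75** 769–790. arXiv:1107.3904.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

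Bellec, P. C. (2021). Adaptive confidence sets in shape restricted regression. *Bernoulli* **27** 66–92. arXiv:1601.05766.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41** 722–750.

Cohen, D., Kontorovich, A. and Wolfer, G. (2020). Learning discrete distributions with infinite support. arXiv:2004.12680.

Deng, H., Han, Q. and Sen, B. (2023). Inference for local parameters in convexity constrained models. *J. Amer. Statist. Assoc.* **118**. arXiv:2006.10264.

Doss, C. R. and Wellner, J. A. (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. *Ann. Statist.* **44** 954–981.

Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli* **15** 40–68.

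Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39** 702–730.

Kim, A. K. H., Guntuboyina, A. and Samworth, R. J. (2018). Adaptation in log-concave density estimation. *Ann. Statist.* **46** 2279–2306.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** 2756–2779.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28** 1083–1104.

Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. *J. Comput. Graph. Statist.* **31**. arXiv:2011.03668.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* **117** 16880–16890.

Weyermann, K. (2008). An active set algorithm for log-concave discrete distributions. Master's thesis, University of Bern.

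Yurinskii, V. V. (1976). Exponential inequalities for sums of random vectors. *J. Multivariate Anal.* **6** 473–499.
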